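# Short Proofs of the Error Bounds for Matrix Completion with Covariates and Informative Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Ma and Jiang (2022) bound the error of a penalized pseudo-likelihood estimator of a low-rank matrix and a sparse covariate effect under informative missingness. Their argument uses twenty auxiliary lemmas. We replace it with one Gaussian comparison and one Taylor expansion. Their bound for the matrix is proved as printed, and it holds with probability one. Their bound for the covariate effect is false as printed. We prove it, with a smaller error and a smaller failure probability, after two amendments: curvature is measured by the expected Hessian, and the nuclear norm penalty exceeds a threshold that their own tuning rule already meets. Two examples show that neither amendment can be omitted.

**keywords:** matrix completion, informative missingness, pseudo-likelihood, Gaussian comparison, sparsity

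## 1. Motivation and Introduction

A diner's decision to review a restaurant often depends on what the review would say. The recorded entries of a rating matrix then form a biased sample. Jin, Ma and Jiang (2022), henceforth JMJ, remove the bias by modeling the covariates given the response. They estimate a sparse covariate effect $\beta_0$ and a low-rank intercept matrix $\Theta_0$. Their main result is the pair of error bounds in their Theorems 1 and 2.

The original proof establishes restricted eigenvalue properties for two sample Hessians. It requires covering numbers, concentration around medians, a matrix Bernstein inequality and two peeling arguments. We need none of these. For $\beta$, we expand the expected loss, so the only random object to control is a sum of Lipschitz functions. Keeping the $L_1$ penalty inside the supremum reduces that task to a one-dimensional normal integral. For $\Theta$, no probability is needed, because the prescribed penalty exceeds every possible gradient of the loss.

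Theorem 2 of JMJ is obtained without change. Their Theorem 1 needs two amendments.

1. The curvature constant must be computed from the expected Hessian. The proof in JMJ uses this matrix too, but identifies it with a covariance matrix. The two agree at the true parameter and generally differ elsewhere.
2. The nuclear norm penalty cannot be arbitrary. The level prescribed in their Theorem 2 suffices. For all other levels we prove a bound with one additional term.

Section 2 recalls the estimator and Section 3 states the results. Section 4 gives the counterexamples, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the Appendix.

## 2. Methodology

Index the entries of an $n\times m$ matrix by $u=(i,j)$, and let $N=mn\ge2$. The triples $(R_u,Y_u,X_u)$ are independent across entries. The covariate $X_u\in\mathbb R^p$ has density $g$ with respect to a dominating measure, written $dx$. Given $X_u$, the response $Y_u$ has density $f(y,\Theta_{0u}+\beta_0^{\rm T}X_u)$. The indicator $R_u$ equals one when $Y_u$ is observed, and it is independent of $X_u$ given $Y_u$. The matrix $\Theta_0$ has rank $r$, and $\beta_0$ has $s$ nonzero coordinates.

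The loss is $\mathcal L(\Theta,\beta)=N^{-1}\sum_uR_u\ell_u(\Theta_u,\beta)$, where
$$
\ell_u(\theta,\beta)=-\log f(Y_u,\theta+\beta^{\rm T}X_u)+\log\int f(Y_u,\theta+\beta^{\rm T}x)g(x)\,dx .
$$
Call $\Theta$ and $\beta$ feasible if $\|\Theta\|_{\max}\le a$ and $\|\beta\|_\infty\le a$, where $a>0$ is a constant. The estimator is any
$$
(\widehat\Theta,\widehat\beta)\in\operatorname*{argmin}_{\Theta,\,\beta\ \text{feasible}}\ \mathcal L(\Theta,\beta)+\lambda_\Theta\|\Theta\|_*+\lambda_\beta\|\beta\|_1 . \tag{1}
$$
Here $\|\cdot\|_{\max}$, $\|\cdot\|_*$ and $\|\cdot\|_F$ denote the entrywise maximum, nuclear and Frobenius norms.

## 3. Statistical Properties

### 3.1 Additional Notation

Put $d=\sqrt N$ and $M=\max(p,N)$. Let $S_2$ and $H_2$ be the first and second derivatives of $-\log f(y,\eta)$ in $\eta$, evaluated at $\eta=\theta+\beta^{\rm T}x$. Let $\bar{\mathcal L}=E\mathcal L$, with the expectation taken before any random argument is inserted. Define
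$$
D(\Theta,\beta)=\mathcal L(\Theta,\beta)-\mathcal L(\Theta,\beta_0),\qquad
\bar D(\Theta,\beta)=\bar{\mathcal L}(\Theta,\beta)-\bar{\mathcal L}(\Theta,\beta_0).
$$

As in JMJ, $\beta^*$ denotes a point on the segment from $\beta_0$ to $\widehat\beta$, and $\Theta^*$ a point on the segment from $\Theta_0$ to $\widehat\Theta$. Their $\beta^*$ comes from Taylor's formula for $\mathcal L$, and ours from Taylor's formula for $\bar{\mathcal L}$. With $\alpha_{\min}$ the smallest eigenvalue, the curvature constants are
$$
\alpha_{0\beta}=\tfrac14\alpha_{\min}\{\nabla^2_\beta\bar{\mathcal L}(\widehat\Theta,\beta^*)\},\qquad
\alpha_{0\Theta}=\tfrac14\alpha_{\min}\{\nabla^2_\Theta\bar{\mathcal L}(\Theta^*,\widehat\beta)\}. \tag{2}
$$
A bound involving a nonpositive curvature constant is read as $+\infty$.

JMJ write the two expected Hessians as
$$
N^{-1}\sum_uE\{R_u\operatorname{var}(S_2X_u\mid Y_u)\},\qquad
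N^{-1}\operatorname{diag}\big[E\{R_u\operatorname{var}(S_2\mid Y_u)\}\big]. \tag{3}
$$
They suppress the average in the first matrix, which affects nothing below. We call the constants computed from (3) the *covariance versions* of (2).

### 3.2 Conditions

We use the following parts of the conditions of JMJ, with the original labels. The constants are nonrandom and the bounds hold almost surely.

**(C1)** $\Theta_0$ and $\beta_0$ are feasible.

**(C3)** $\max_k\sum_uR_u|\partial_\theta\partial_{\beta_k}\ell_u(\Theta_u,\beta_0)|\le d_W$ for all feasible $\Theta$.

**(C5)** $\|X_u\|_1\le c_0$.

**(C6)** For feasible parameters, $\log f$ is twice continuously differentiable in $\eta$, with $|S_2|\le d_{S_2}$ and $|H_2|\le d_{H_2}$.

Write $K=d_{H_2}+d_{S_2}^2$. The remaining assumptions of JMJ are not needed in the proofs:

- (C2) requires the product of a sparsity measure of $(\beta_0^{\rm T}X_u)_u$ and a coherence measure of $\Theta_0$ to be less than one. The second factor vanishes when $\Theta_0=0$.
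- (C4) requires $\|\sum_uR_uE(S_2X_u\mid Y_u)\|_\infty\le d_{EX}$ at the true parameter.
- The rest of (C5) and (C6) consists of a sub-Gaussian assumption on $S_2$ and two growth restrictions. These hold whenever $p,a,c_0$ and $K$ are fixed.

### 3.3 Statistical Guarantee for $\widehat\beta$ and $\widehat\Theta$

Let $\sigma_{1F}=32c_0^2a^2K$ and $\sigma_{dF}=32a^2K$. The error bounds of JMJ are
$$
\begin{aligned}
B_\beta=\max\Bigg\{&\bigg[\frac{10\sigma_{1F}}{\alpha_{0\beta}\sqrt N}+\frac{9\lambda_\beta^2s}{\alpha_{0\beta}^2}\bigg]^{1/2}+\frac{3\lambda_\beta\sqrt s}{\alpha_{0\beta}},\\
&8a\gamma\sqrt{\frac{s\log M}N},\ \ (4\alpha_{0\beta})^{-1/2}\Big(\frac{2\sigma_{1F}^2\log M}N\Big)^{1/4}\Bigg\},\\
B_\Theta=\max\Bigg\{&\bigg[\frac{137\sigma_{dF}}{32\alpha_{0\Theta}\sqrt N}+\frac{36\lambda_\Theta^2r}{\alpha_{0\Theta}^2}\bigg]^{1/2}+\frac{6\lambda_\Theta\sqrt r}{\alpha_{0\Theta}},\\
&16a\nu\sqrt{\frac{rd\log d}N},\ \ (4\alpha_{0\Theta})^{-1/2}\Big(\frac{2\sigma_{dF}^2d\log d}N\Big)^{1/4}\Bigg\}.
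\end{aligned}
$$
The corresponding tuning rules are
$$
\lambda_\beta\ge2\sqrt{\frac{\omega\log M}N}+\frac{2d_{EX}}N+\frac{4ad_W}N, \tag{4}
$$
$$
\lambda_\Theta\ge2c_d\sqrt{\frac{d\log d}N}+4KB_\beta . \tag{5}
$$
Their Theorem 1 asserts that (4) gives $\|\widehat\beta-\beta_0\|_2\le B_\beta$ with probability at least $1-4/M-2/N-2M^{-C}$. Their Theorem 2 asserts that (5) gives $\|\widehat\Theta-\Theta_0\|_F\le B_\Theta$ with probability at least $1-e^{-Cd\log d}-2e^{-d\log d}-1/d$.

Those statements leave the positive constants $C,\omega,c_d,\gamma,\nu$ unspecified. We take $c_d=4d_{S_2}$, the value in their proof, and $\omega=225c_0^2d_{S_2}^2$. Remark 1 treats other values of $\omega$. The quantities $\gamma,\nu,d_{EX}\ge0$ may be arbitrary. The first term of (4) is then
$$
\kappa=30c_0d_{S_2}\sqrt{\log M/N}.
$$

All the probability in the argument is contained in the first lemma.

**Lemma 1.** *Assume (C1), (C5) and (C6), and fix a nonrandom feasible $\Theta^\circ$. With probability at least $1-1/M$,*
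$$
\bar D(\Theta^\circ,\beta)-D(\Theta^\circ,\beta)\le\kappa\|\beta-\beta_0\|_1
$$
*for all feasible $\beta$ with $\|\beta-\beta_0\|_1\ge a/M$.*

**Lemma 2.** *Assume (C5) and (C6). If $\lambda_\Theta>2d_{S_2}/\sqrt N$, then $\widehat\Theta=0$. This inequality holds under (5).*

Both lemmas are proved in Appendix C.

**Theorem 1.** *Assume (C1), (C3), (C5), (C6) and (4), and define $\alpha_{0\beta}$ by (2).*

*(i) Suppose $\lambda_\Theta$ satisfies (5), or merely $\lambda_\Theta>2d_{S_2}/\sqrt N$. With probability at least $1-1/M$, there is a $\beta^*$ between $\beta_0$ and $\widehat\beta$ for which*
$$
\|\widehat\beta-\beta_0\|_2\le\max\Big\{\frac aM,\ \frac{\lambda_\beta\sqrt s}{\alpha_{0\beta}}\Big\}\le B_\beta .
$$

*(ii) Let $\lambda_\Theta\ge0$ be arbitrary, and fix a nonrandom feasible $\Theta^\circ$, such as $\Theta_0$. With probability at least $1-1/M$, there is a $\beta^*$ between $\beta_0$ and $\widehat\beta$ for which*
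$$
\|\widehat\beta-\beta_0\|_2\le\max\Big\{\frac aM,\ \frac{\lambda_\beta\sqrt s}{\alpha_{0\beta}}+\frac{2Kc_0}{\alpha_{0\beta}}\,\frac{\|\widehat\Theta-\Theta^\circ\|_F}{\sqrt N}\Big\}.
$$

The proof is in Appendix D. Compared with $B_\beta$, part (i) reduces the coefficient of $\lambda_\beta\sqrt s/\alpha_{0\beta}$ from six to one. It also replaces all the other terms, including those of order $N^{-1/4}$, by $a/M$.

**Theorem 2.** *Assume (C1), (C5), (C6) and (5). With probability one,*
$$
\|\widehat\Theta-\Theta_0\|_F\le\frac{\lambda_\Theta\sqrt r}{\alpha_{0\Theta}}\le B_\Theta .
$$
*This holds for every choice of $\beta^*$ and $\Theta^*$, both with the constants (2) and with their covariance versions.*

The proof is in Appendix E. Theorem 2 contains the printed Theorem 2 of JMJ. By Lemma 2, however, that theorem does not imply recovery of $\Theta_0$: under (5) the estimator is the zero matrix.

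## 4. Examples

We now show that each amendment is needed even when the other has been made. Both examples have $p=a=1$, $\Theta_0=0$, and fixed $f$ and $g$. They satisfy all six conditions of JMJ. We let $N\to\infty$, with any fixed values of $\omega$ and $\gamma$.

### 4.1 The Covariance Version of the Curvature

Let $\beta_0=1$ and $R_u\equiv1$. Let $X_u$ be uniform on $\{0,c_0\}$, where $c_0$ is a positive integer multiple of $2\pi$. Take $f(y,\eta)\propto\exp\{\cos(y-\eta)\}$ on $[0,2\pi)$. Then $d_{S_2}=d_{H_2}=1$. We may take $d_{EX}=c_0N$ and, by (8) below, $d_W=4c_0N$. Thus $\lambda_\beta=19c_0$ satisfies (4) for large $N$.

The loss has period one in $\beta$. The $L_1$ penalty therefore forces $|\widehat\beta|\le1/2$, so $|\widehat\beta-\beta_0|\ge1/2$ for every sample and every $\lambda_\Theta$.

Under the true law, $Y_u$ is independent of $X_u$ and has density at least $e^{-2}/(2\pi)$. For all $(\theta,\beta)$, it follows that
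$$
E\operatorname{var}(S_2X_u\mid Y_u)=\frac{c_0^2}4E\sin^2(\theta+\beta c_0-Y_u)\ge\frac{c_0^2}{8e^2}.
$$
With the covariance version of $\alpha_{0\beta}$, this gives $\limsup B_\beta\le6\cdot19\cdot32e^2/c_0$. For large $c_0$ the right side is below $1/2$. The printed bound then fails with probability one for large $N$, even under (5).

### 4.2 A Small Nuclear Norm Penalty

Let $\beta_0=0$, let $X_u$ be uniform on $\{-1,1\}$, and let $R_u=Y_u\in\{0,1\}$. On the feasible range $|\eta|\le2$, set
$$
f(1,\eta)=1-f(0,\eta)=ce^{h(\eta)},\qquad h(\eta)=\eta+32(\eta-1)_+^3,\qquad c=e^{-h(2)}/2 .
$$
Then $R_u$ is independent of $X_u$ and has mean $c$. For an observed entry,
$$
\ell_u(\theta,\beta)=\log\frac{1+e^{-X_ut}}2=\log\cosh\frac t2-\frac{X_ut}2,\qquad t=h(\theta+\beta)-h(\theta-\beta).
$$
For $|\theta|\le1$ we have $\partial_\beta\ell_u(\theta,0)=-X_u$, so the sum in (C3) vanishes. The sum in (C4) vanishes because $EX_u=0$. Take $d_W=d_{EX}=1$ and equality in (4), so that $\lambda_\beta\to0$.

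We have $\partial_\beta t\ge2$. Since $h$ and $h''$ are nondecreasing, we also have $t\,\partial_\beta^2t\ge0$. Hence
$$
\partial_\beta^2\log\cosh\frac t2=\frac{(\partial_\beta t)^2}{4\cosh^2(t/2)}+\frac{\partial^2_\beta t}2\tanh\frac t2\ge\frac1{\cosh^2(t/2)}.
$$
Thus $\alpha_{0\beta}$ is bounded away from zero over the whole feasible set. So is its covariance version, because $\operatorname{var}(S_2X_u\mid Y_u=1)=(\partial_\beta t)^2/4\ge1$. In either case $B_\beta\to0$.

Now let $0\le\lambda_\Theta\le c/\{100\sqrt{N\min(m,n)}\}$, and evaluate (1) at $\beta=1/4$ and $\Theta_u=I(X_u=1)$. Here $t=1$ when $X_u=1$, and $t=1/2$ otherwise. By the law of large numbers, the loss converges in probability to
$$
\frac c2\log\frac{(1+e^{-1})(1+e^{1/2})}4<-0.049c .
$$
The nuclear norm penalty is at most $c/100$, since $\|\Theta\|_*\le\sqrt{N\min(m,n)}$. The minimum in (1) is therefore below $-c/30$ with probability tending to one.

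On the other hand, $\ell_u(\theta,0)=0$ and (8) give $\mathcal L(\widehat\Theta,\widehat\beta)\ge-2d_{S_2}|\widehat\beta|$. So $|\widehat\beta-\beta_0|\ge c/(60d_{S_2})>B_\beta$ with probability tending to one. Taking $m$ fixed also shows that the order $N^{-1/2}$ of the threshold in Theorem 1(i) cannot be lowered in general.

## 5. Related Work

Conditioning on the response to remove nonignorable missingness goes back to Tang et al. (2003); see also Zhao and Shao (2015). The estimator (1), the conditions and the target bounds are due to JMJ, whose proof follows Negahban and Wainwright (2012). Our use of (C3) in Lemma A.2(i) is also theirs. Later work on informative missingness, such as Li et al. (2024) and Chen et al. (2026), analyzes different estimators. We know of no other proof of the bounds of JMJ.

The outline of Appendix D is standard. It combines curvature of the expected loss with an $L_1$ bound on the increments of the empirical process, as in van de Geer (2008, 2012), Städler et al. (2010) and Beyhum and Portier (2022). The treatment of the penalty is the usual one from Bickel et al. (2009).

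The closest predecessor of Lemma 1 is van de Geer (2012). It obtains inequalities of the same form through symmetrization, generic chaining, a deviation inequality and peeling. Beyhum and Portier (2022) use scalar contraction for single-index losses. That does not directly cover $\ell_u$, because of its normalizing integral.

Our proof of Lemma 1 combines two known devices. Localizing by a negative term inside the supremum is the idea of the offset complexity of Liang et al. (2015). Their offset is quadratic, while ours is the $L_1$ norm. Using Gaussian comparison for Lipschitz functions of a vector appears in Bartlett and Mendelson (2002); see also Maurer (2016). The failure in Section 4.2 is an incidental parameter effect in the sense of Neyman and Scott (1948).

## 6. Conclusion

Once its first half is corrected, the statistical guarantee of JMJ follows from bounded derivatives and one Gaussian comparison. The sample Hessian need not be shown to concentrate. We have not treated their separate result on the optimization algorithm. A guarantee that $\widehat\Theta$ recovers $\Theta_0$ would require a penalty below the threshold of Lemma 2, and hence a different tuning rule from (5).

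# Appendix

## Appendix A. The Derivatives of the Loss

Let $E_{\theta,\beta}$ and $\operatorname{cov}_{\theta,\beta}$ refer to the law of $x$ with density proportional to $f(Y_u,\theta+\beta^{\rm T}x)g(x)$. Identify a direction $(t,v)\in\mathbb R\times\mathbb R^p$ with the function $w(x)=t+v^{\rm T}x$, and write $\partial_w$ for the derivative in that direction. Conditions (C5) and (C6) justify differentiation under the integral, which gives
$$
\partial_w\ell_u=(S_2w)(X_u)-E_{\theta,\beta}(S_2w), \tag{6}
$$
$$
\partial_w\partial_{w'}\ell_u=(H_2ww')(X_u)-E_{\theta,\beta}(H_2ww')+\operatorname{cov}_{\theta,\beta}(S_2w,S_2w'). \tag{7}
$$
Put $[w]=|t|+c_0\|v\|_2$, so that $|w(x)|\le[w]$. On the feasible set,
$$
|\partial_w\ell_u|\le2d_{S_2}[w],\qquad|\partial_w\partial_{w'}\ell_u|\le2K[w][w']. \tag{8}
$$
Since $\ell_u(\theta,0)=0$, these bounds also show that $\bar{\mathcal L}$ is finite and may be differentiated twice under the expectation.

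At $(\theta,\beta)=(\Theta_{0u},\beta_0)$, the law defining $E_{\theta,\beta}$ is the conditional law of $X_u$ given $(Y_u,R_u)$. So (6) has conditional mean zero there, and
$$
\nabla_\beta\bar{\mathcal L}(\Theta_0,\beta_0)=0. \tag{9}
$$
At this point the first two terms of (7) also cancel in expectation, which yields (3). At other parameter values they need not cancel.

## Appendix B. Some Lemmas

The only outside result we use is the Sudakov–Fernique inequality, in its form for equal means (Vitale, 2000). Chatterjee (2005, Theorem 1.2) gives a short proof.

**Lemma A.1.** *Let $(U_i)$ and $(V_i)$ be Gaussian vectors on the same finite index set. If $EU_i=EV_i$ and $\operatorname{var}(U_i-U_j)\le\operatorname{var}(V_i-V_j)$ for all $i,j$, then $E\max_iU_i\le E\max_iV_i$.*

By monotone convergence, the lemma extends to continuous processes on a compact subset of $\mathbb R^p$.

**Lemma A.2.** *Assume (C1), (C5) and (C6).*

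*(i) Under (C3), $\|\nabla_\beta\bar{\mathcal L}(\Theta,\beta_0)\|_\infty\le2ad_W/N$ for all feasible $\Theta$.*

*(ii) For either version of the curvature constants,*
$$
\alpha_{0\beta}\le\frac{Kc_0^2}{2p},\qquad\alpha_{0\Theta}\le\frac K{2N},\qquad B_\beta\ge aN^{-1/4}.
$$

**Proof.** (i) Integrate the mixed derivative along the segment from $\Theta_0$ to $\Theta$. Since $\|\Theta-\Theta_0\|_{\max}\le2a$, (C3) gives
$$
\|\nabla_\beta\mathcal L(\Theta,\beta_0)-\nabla_\beta\mathcal L(\Theta_0,\beta_0)\|_\infty\le2ad_W/N.
$$
Take expectations and use (9).

(ii) Sum (7) over $w=w'=x_k$ and use $\sum_kx_k^2\le c_0^2$. This shows that $\nabla_\beta^2\bar{\mathcal L}$ has trace at most $2Kc_0^2$. By (8), the diagonal entries of $\nabla^2_\Theta\bar{\mathcal L}$ are at most $2K/N$. For the matrices (3), the corresponding bounds are $d_{S_2}^2c_0^2$ and $d_{S_2}^2/N$, which are smaller. This proves the first two inequalities. The third follows from
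$$
B_\beta^2\ge\frac{10\sigma_{1F}}{\alpha_{0\beta}\sqrt N}\ge\frac{640a^2p}{\sqrt N}.\qquad\blacksquare
$$

## Appendix C. Lemmas for Theorem 1

**Proof of Lemma 1.** Let $T=\{\delta:\beta_0+\delta\text{ is feasible}\}$, so that $0\in T\subset[-2a,2a]^p$. Define
$$
\phi_u(\delta)=N^{-1}R_u\{\ell_u(\Theta^\circ_u,\beta_0+\delta)-\ell_u(\Theta_u^\circ,\beta_0)\}.
$$
Put $b=6c_0d_{S_2}/\sqrt N$ and $\tau=\frac52\sqrt{\log M}$. Then $\tau>2$ and $\kappa=2b\tau$. We bound the mean of
$$
Z=\sup_{\delta\in T}\Big[\sum_u\{E\phi_u(\delta)-\phi_u(\delta)\}-b\tau\|\delta\|_1\Big],
$$
which is nonnegative because $0\in T$.

Let $(\phi_u')$ be an independent copy of $(\phi_u)$. Let $\epsilon_u$ be uniform random signs and $G_u$ standard normal variables, all independent of each other and of the data. Then
$$
\begin{aligned}
EZ&\le E\sup_{\delta\in T}\Big[\sum_u\epsilon_u\{\phi'_u(\delta)-\phi_u(\delta)\}-b\tau\|\delta\|_1\Big]\\
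&\le E\sup_{\delta\in T}\Big[2\sum_u\epsilon_u\phi_u(\delta)-b\tau\|\delta\|_1\Big]\\
&\le E\sup_{\delta\in T}\Big[\sqrt{2\pi}\sum_uG_u\phi_u(\delta)-b\tau\|\delta\|_1\Big].
\end{aligned}
$$
The first line uses Jensen's inequality and the symmetry of $\phi'_u-\phi_u$. The second assigns half of the penalty to each copy. The third is Jensen's inequality again, since $G_u$ is distributed as $\epsilon_u|G_u|$ and $E|G_u|=\sqrt{2/\pi}$.

Given the data, the last process is Gaussian with mean $-b\tau\|\delta\|_1$. By (8), its increments have variance
$$
2\pi\sum_u\{\phi_u(\delta)-\phi_u(\delta')\}^2\le\frac{8\pi c_0^2d_{S_2}^2}N\|\delta-\delta'\|_2^2\le b^2\|\delta-\delta'\|_2^2 .
$$
Lemma A.1 compares it with $b\,\xi^{\rm T}\delta-b\tau\|\delta\|_1$, where $\xi$ is standard normal in $\mathbb R^p$. This process can be maximized over $[-2a,2a]^p$ one coordinate at a time. Hence
$$
EZ\le2ab\sum_{k=1}^pE(|\xi_k|-\tau)_+\le2abp\,e^{-\tau^2/2}\le2ab/M^2 ,
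$$
where we used $E\{|\xi_k|I(|\xi_k|>\tau)\}=\sqrt{2/\pi}\,e^{-\tau^2/2}$ and $\tau^2/2\ge3\log M$.

By Markov's inequality, $Z\le2ab/M$ with probability at least $1-1/M$. On that event, every $\delta\in T$ with $\|\delta\|_1\ge a/M$ satisfies
$$
\sum_u\{E\phi_u(\delta)-\phi_u(\delta)\}\le(b\tau+2b)\|\delta\|_1\le\kappa\|\delta\|_1 .\qquad\blacksquare
$$

**Proof of Lemma 2.** Compare $(\widehat\Theta,\widehat\beta)$ with $(0,\widehat\beta)$ in (1). By (8) and the Cauchy–Schwarz inequality,
$$
\lambda_\Theta\|\widehat\Theta\|_*\le\mathcal L(0,\widehat\beta)-\mathcal L(\widehat\Theta,\widehat\beta)\le\frac{2d_{S_2}}{\sqrt N}\|\widehat\Theta\|_F\le\frac{2d_{S_2}}{\sqrt N}\|\widehat\Theta\|_* .
$$
This forces $\widehat\Theta=0$ when $\lambda_\Theta>2d_{S_2}/\sqrt N$. Under (5), we have $\lambda_\Theta\ge8d_{S_2}\sqrt{d\log d/N}>2d_{S_2}/\sqrt N$, because $d\ge\sqrt2$. $\blacksquare$

## Appendix D. Proof of Theorem 1

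We first prove (ii), working on the event of Lemma 1. Write $\Delta=\widehat\beta-\beta_0$ and $\rho=\|\widehat\Theta-\Theta^\circ\|_F/\sqrt N$. We may assume $\|\Delta\|_2>a/M$, and then $\|\Delta\|_1>a/M$.

Let $J$ be the support of $\beta_0$. Comparing $(\widehat\Theta,\widehat\beta)$ with $(\widehat\Theta,\beta_0)$ in (1) gives
$$
\begin{aligned}
D(\widehat\Theta,\widehat\beta)&\le\lambda_\beta(\|\beta_0\|_1-\|\widehat\beta\|_1)\le\lambda_\beta(\|\Delta_J\|_1-\|\Delta_{J^c}\|_1)\\
&\le\lambda_\beta(2\sqrt s\|\Delta\|_2-\|\Delta\|_1).
\end{aligned} \tag{10}
$$

By the bound (8) on the mixed derivative, replacing $\widehat\Theta$ by $\Theta^\circ$ changes each of $D(\cdot,\widehat\beta)$ and $\bar D(\cdot,\widehat\beta)$ by at most
$$
2Kc_0\|\Delta\|_2\,N^{-1}\sum_u|\widehat\Theta_u-\Theta^\circ_u|\le2Kc_0\rho\|\Delta\|_2 .
$$
Lemma 1 therefore gives
$$
\bar D(\widehat\Theta,\widehat\beta)\le D(\widehat\Theta,\widehat\beta)+\kappa\|\Delta\|_1+4Kc_0\rho\|\Delta\|_2 . \tag{11}
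$$

By Taylor's formula and Lemma A.2(i), there is a $\beta^*$ between $\beta_0$ and $\widehat\beta$ with
$$
\begin{aligned}
\bar D(\widehat\Theta,\widehat\beta)&=\Delta^{\rm T}\nabla_\beta\bar{\mathcal L}(\widehat\Theta,\beta_0)+\tfrac12\Delta^{\rm T}\nabla_\beta^2\bar{\mathcal L}(\widehat\Theta,\beta^*)\Delta\\
&\ge-\frac{2ad_W}N\|\Delta\|_1+2\alpha_{0\beta}\|\Delta\|_2^2 .
\end{aligned} \tag{12}
$$

Combining (10)–(12), we obtain
$$
2\alpha_{0\beta}\|\Delta\|_2^2\le(2\lambda_\beta\sqrt s+4Kc_0\rho)\|\Delta\|_2+\Big(\kappa+\frac{2ad_W}N-\lambda_\beta\Big)\|\Delta\|_1 . \tag{13}
$$
The last term is nonpositive by (4). If $\alpha_{0\beta}>0$, dividing by $2\alpha_{0\beta}\|\Delta\|_2$ proves (ii). Otherwise the bound is infinite.

For (i), take $\Theta^\circ=0$, so that $\rho=0$ by Lemma 2. Finally, $B_\beta\ge6\lambda_\beta\sqrt s/\alpha_{0\beta}$ by definition, and $B_\beta\ge aN^{-1/4}\ge a/M$ by Lemma A.2(ii). $\blacksquare$

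**Remark 1.** When $s\ge1$, the bound $B_\beta$ in part (i) does not rely on our value of $\omega$. If (4) holds with any $\omega\ge0$, the last term of (13) is at most $\kappa\sqrt p\|\Delta\|_2$. So
$$
\|\Delta\|_2\le\max\{a/M,\ 2\lambda_\beta\sqrt s/\alpha_{0\beta},\ \kappa\sqrt p/\alpha_{0\beta}\}.
$$
Lemma A.2(ii) gives $p\le Kc_0^2/(2\alpha_{0\beta})$. Hence the right side is at most $B_\beta$ whenever $\gamma\ge3Kc_0^2/(a\alpha_{0\beta}^{3/2})$. The proofs of Lemmas A.8 and A.10 of JMJ already require $\gamma$ to be at least of this order.

## Appendix E. Proof of Theorem 2

By Lemma 2, $\|\widehat\Theta-\Theta_0\|_F=\|\Theta_0\|_F$. This is zero if $r=0$ and at most $a\sqrt N$ otherwise, so it is always at most $a\sqrt{rN}$. We may assume $\alpha_{0\Theta}>0$. Then (5) and Lemma A.2(ii) give
$$
\frac{\lambda_\Theta}{\alpha_{0\Theta}}\ge4KB_\beta\cdot\frac{2N}K\ge8aN^{3/4}\ge a\sqrt N .
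$$
This proves the first inequality. The second holds because $B_\Theta\ge12\lambda_\Theta\sqrt r/\alpha_{0\Theta}$. $\blacksquare$
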